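\documentclass{amsart}
\usepackage{amsmath,amssymb,bm}
\def\D{\Delta}
\def\la{\lambda}
\def\sg{\sigma}
\def\d{\,{\rm d}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Condition-number-free convergence of GLTR]{On condition-number-free convergence of the generalized Lanczos trust-region method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear convergence bounds for the generalized Lanczos trust-region (GLTR) method depend on the condition number $\kappa$ of $A+\la_{opt}I$, and they say little near the hard case. Feng and Wu [arXiv:2207.12674] singled out a second quantity, $s(\la_{opt})$, as important for the Lagrange multiplier. Its reciprocal is the slope of the secular function at its root. We show that this function yields a convergence theory without $\kappa$, assuming exact arithmetic and a solution on the boundary. First, we bound the errors of the multiplier, the objective and the solution at every step. The multiplier can lag behind the rate $k^{-2}$ only where the secular function has an exponentially long plateau. Second, in the easy case the three errors are $\mathcal O(k^{-2})$, $\mathcal O(k^{-4})$ and $\mathcal O(k^{-1})$, with constants that are free of $\kappa$ and improve as $s(\la_{opt})$ grows. For the multiplier we find the sharp leading constant. Third, for every secular function and every $k$, the three general bounds are attained up to absolute constants by one nonconvex problem whose secular function agrees with the given one up to an absolute factor. The lower bounds on the objective and the solution extend to all deterministic matrix-vector algorithms. Fourth, the upper bounds carry over to cubic regularization.
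\end{abstract}

\maketitle

\section{Introduction}
Let $A\in\mathbb R^{n\times n}$ be symmetric, $\bm g\neq\bm 0$ and $\D>0$. We study the \emph{trust-region subproblem} (TRS)
\begin{equation}\label{trs}
\min_{\|\bm x\|\le\D}\Big\{f(\bm x)=\frac12\bm x^TA\bm x+\bm x^T\bm g\Big\},
\end{equation}
which has to be solved in each iteration of a trust-region method \cite{CGT}. Let $\bm x_{opt}$ be a global solution with multiplier $\la_{opt}$, and put $A_{opt}=A+\la_{opt}I$.

For small $n$, one applies Newton's method to the secular equation $1/\|(A+\la I)^{-1}\bm g\|=1/\D$ \cite{MS,Re}. For large $n$, the GLTR method of Gould \emph{et al.} \cite{GLRT} restricts \eqref{trs} to a $k$-dimensional Krylov subspace and returns approximations $\bm x_k$ and $\la_k$. Zhang \emph{et al.} \cite{ZSL}, Carmon and Duchi \cite{CD}, Gould and Simoncini \cite{GS}, and Z.~Jia and Wang \cite{JW} proved linear convergence. Their rates are set by the condition number $\kappa$ of $A_{opt}$ or by its projected counterpart. Carmon and Duchi also bounded the objective error by $\mathcal O(k^{-2})$, with a logarithmic factor that depends on one eigenvector of $A$.

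Feng and Wu \cite{FW} sharpened several of the linear bounds and gave a non-asymptotic estimate of $\la_{opt}-\la_k$. It led them to the factor
\begin{equation}\label{sdef}
s=s(\la_{opt})=\frac{\D^2}{\bm g^TA_{opt}^{-3}\bm g},
\end{equation}
and to the view that $\kappa$ and $s$ are the two key factors for $\la_k$, a large $s$ causing slow convergence. We ask what the role of $s$ really is, and what controls the method when $\kappa$ is huge or infinite.

Our starting point is that $1/s$ is the slope at $h=0$ of the \emph{secular function}
\begin{equation}\label{psi}
\psi(h)=\frac{\D}{\|(A_{opt}+hI)^{-1}\bm g\|}-1,\qquad h>0.
\end{equation}
Suppose that $\|\bm x_{opt}\|=\D$ and $L\ge\|A_{opt}\|$. Put $\bar\psi=\min\{1,\psi\}$ and
\begin{equation}\label{hk}
h_k=\max\Big\{h\in(0,L]:\ \psi(h)\le4\,\psi\big(h\,e^{7-2k\sqrt{h/L}}\big)\Big\}.
\end{equation}
This number is of order $L/k^2$ unless $\psi$ is almost constant over an exponentially wide range of scales. We obtain four results.
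\begin{itemize}
\item First, at every step, in the easy case and in the hard case alike,
\begin{gather*}
\la_{opt}-\la_k\le h_k,\qquad f(\bm x_k)-f(\bm x_{opt})\le4\D^2h_k\,\bar\psi(L/k^2),\\
\|\bm x_k-\bm x_{opt}\|^2\le9\D^2\,\bar\psi(L/k^2).
\end{gather*}
As long as $\la_{opt}-\la_k\ge L/k^2$, the multiplier error and $\psi$ determine the objective error within a factor $32$.
\item Second, in the easy case the objective error is $\mathcal O\big(\D^2L^2/(sk^4)\big)$, the solution error is $\mathcal O\big(\D\sqrt{L/s}/k\big)$, and
$$
\la_{opt}-\la_k\le\frac{L}{4k^2}\Big(9+\ln\frac{\|\bm g\|}{\D s}\Big)^2 .
$$
The constant $1/4$ cannot be lowered. Thus a large $s$ improves all three guarantees. For $k\ge4\sqrt\kappa$, it cancels from the linear bound on the multiplier.
\item Third, for every $\psi$ and every $k$ there is a nonconvex problem that attains the three bounds of the first item up to absolute constants, and whose secular function is within an absolute factor of $\psi$. On padded and rotated copies of it, the lower bounds on the objective and the solution apply to any deterministic algorithm that uses $k-1$ products with $A$.
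\item Fourth, the upper bounds hold for the Krylov subspace method for cubic regularization.
\end{itemize}

Several tools are borrowed. Reading the projected secular equation as Gauss quadrature goes back to Golub and von Matt \cite{GvM}, and its use for a priori bounds on $\la_k$ is taken from \cite{FW}. For conjugate gradients on a semidefinite linear system, the exponents $k^{-4}$ and $k^{-1}$ under a source condition are classical \cite{Ha,Ne}. Placing weights on Chebyshev extremal points is the usual source of Krylov lower bounds \cite{CD,Gr}, and the resisting oracle is from \cite{NY}. The new steps are the plateau inequality of Lemma \ref{plateau} and the construction in Theorem \ref{lower}, which keeps an arbitrary secular function almost unchanged.

Section 2 collects background material, and Section 3 proves the upper bounds. Section 4 treats $s(\la_{opt})$, Section 5 the lower bounds, and Section 6 cubic regularization. Section 7 concludes.

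We write $\|\cdot\|$ for the Euclidean norm, $\mathcal R(\cdot)$ for the range, $\mathcal P_j$ for the real polynomials of degree at most $j$, $\mathcal C_j$ for the Chebyshev polynomial of degree $j$, and $\delta_t$ for the unit point mass at $t$. Arithmetic is exact.

\section{Preliminaries}
We first describe $\psi$ and its projected version by measures, and then recall the earlier bounds.

\subsection{Solutions and the secular function}
Let $\alpha_1\ge\dots\ge\alpha_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $\bm u_i$. A feasible $\bm x_{opt}$ solves \eqref{trs} if and only if, for some $\la_{opt}\ge0$,
\begin{equation}\label{kkt}
A_{opt}\bm x_{opt}=-\bm g,\qquad\la_{opt}(\D-\|\bm x_{opt}\|)=0,\qquad A_{opt}\succeq O;
\end{equation}
see \cite{MS}. The \emph{easy case} is $A_{opt}\succ O$, and otherwise we are in the \emph{hard case}.

\emph{From now on, $\|\bm x_{opt}\|=\D$ and $L\ge\|A_{opt}\|$.} By \eqref{kkt},
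\begin{equation}\label{growth}
f(\bm x)-f(\bm x_{opt})=\tfrac12(\bm x-\bm x_{opt})^TA_{opt}(\bm x-\bm x_{opt})+\tfrac12\la_{opt}(\D^2-\|\bm x\|^2).
\end{equation}
Let $\nu=\D^{-2}\sum_i(\bm u_i^T\bm x_{opt})^2\delta_{\alpha_i+\la_{opt}}$, a probability measure on $[0,L]$. For $h>0$ put
$$
U(h)=\int\frac{t^2}{(t+h)^2}\d\nu,\qquad V(h)=1-U(h),\qquad N(h)=\int\min\Big\{1,\frac ht\Big\}\d\nu .
$$
Then $\psi=U^{-1/2}-1$. If $\bm x_{opt}\in\mathcal R(A_{opt})$, we define $s$ by $1/s=\int t^{-1}\d\nu$. This condition holds in the easy case, and there the definition agrees with \eqref{sdef}.

\begin{lemma}\label{basic}
{\rm(i)} The functions $\psi$ and $V$ are positive, increasing and concave. Moreover, $\psi(uh)\ge u\psi(h)$ for $0<u\le1$, and $\psi(h)\ge h\D/\|\bm g\|$.

{\rm(ii)} If $\bm x_{opt}\in\mathcal R(A_{opt})$, then $\psi(0+)=0$, $\psi'(0+)=1/s$ and $\psi(h)\le h/s$.

{\rm(iii)} We have $\frac34N\le V\le2N$ and $\frac38\bar\psi\le N\le\frac83\bar\psi$.
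\end{lemma}
\begin{proof}
Let $m_j=\int t^2(t+h)^{-j}\d\nu$. Then $V''=-6m_4$, and $\psi''=3m_2^{-5/2}(m_3^2-m_2m_4)\le0$ by the Cauchy--Schwarz inequality, as in \cite{Re}. The slope $\psi'=m_3m_2^{-3/2}$ decreases to $\D/\|\bm g\|$ as $h\to\infty$. If $\nu(\{0\})=0$, then $m_2\to1$ and $m_3\to1/s$ as $h\to0$. This gives (i) and (ii). Part (iii) follows from
\begin{equation}\label{kernel}
\frac34\min\Big\{1,\frac ht\Big\}\le1-\frac{t^2}{(t+h)^2}\le2\min\Big\{1,\frac ht\Big\}
\end{equation}
and from $\frac34\bar\psi\le1-(1+\psi)^{-2}\le2\bar\psi$, whose middle term is $V$.
\end{proof}

By (i), every $h\le\min\{L,16L/k^2\}$ satisfies the inequality in \eqref{hk}. Hence $h_k$ is well defined, and
\begin{equation}\label{hklow}
h_k\ge\min\{L,16L/k^2\}\ge L/k^2.
\end{equation}

\subsection{The GLTR method}
The Lanczos process gives an orthonormal basis $Q_k$ of $\mathcal K_k=\mathrm{span}\{\bm g,A\bm g,\dots,A^{k-1}\bm g\}$, with $Q_k\bm e_1=\bm g/\|\bm g\|$, such that $T_k=Q_k^TAQ_k$ is irreducible and tridiagonal. If the process breaks down before step $k$, we keep its last $Q$ and $T$. The iterate $\bm x_k$ minimizes $f$ over the feasible points of $\mathcal K_k$. Its multiplier $\la_k\ge0$ satisfies $T_k+\la_kI\succ O$ \cite[Theorem 5.3]{GLRT} and
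$$
\bm x_k=\bm x_k(\la_k),\quad\la_k(\D-\|\bm x_k\|)=0,\quad\text{where }\ \bm x_k(\la)=-\|\bm g\|Q_k(T_k+\la I)^{-1}\bm e_1 .
$$

Since $\mathcal K_k\subseteq\mathcal R(A_{opt})$, the eigenvalues $\theta_1<\theta_2<\cdots$ of $T=T_k+\la_{opt}I$ lie in $(0,L]$. Let $\nu_k$ be the measure whose mass at $\theta_j$ is the squared component of $\|\bm g\|T^{-1}\bm e_1/\D$ along the corresponding unit eigenvector. For $h>-\theta_1$ put
$$
U_k(h)=\int\frac{t^2}{(t+h)^2}\d\nu_k=\frac{\|\bm x_k(\la_{opt}+h)\|^2}{\D^2},\quad V_k=1-U_k,\quad\psi_k=U_k^{-1/2}-1.
$$
As in Lemma \ref{basic}, $V_k$ and $\psi_k$ are strictly increasing and concave.

The Lanczos process matches moments: $\bm g^TA_{opt}^j\bm g=\|\bm g\|^2\bm e_1^TT^j\bm e_1$ for $0\le j\le2k-1$ \cite{GM}. So $\nu$ and $\nu_k$ share their moments of orders $2,\dots,2k+1$. In other words,
\begin{equation}\label{match}
\int p\d\nu-\int p\d\nu_k=d_0\,p(0)+d_1\,p'(0)\qquad(p\in\mathcal P_{2k+1}),
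\end{equation}
where
$$
d_0=1-\int\d\nu_k=V_k(0),\qquad d_1=\int t\d\nu-\int t\d\nu_k .
$$
We call a number $\eta$ \emph{admissible} if $0\le\eta<\theta_1$ and $U_k(-\eta)\le1$. The next facts are essentially known \cite{GvM,LMV}. We prove them because we need them in the hard case too.

\begin{lemma}\label{gauss}
{\rm(i)} For $h>-\theta_1$ there is $P\in\mathcal P_{2k-1}$ with $P(t)\le(t+h)^{-2}$ for all $t>-h$, and with equality at each $\theta_j$.

{\rm(ii)} We have $V_k\ge V$ and $\psi_k\ge\psi$ on $(0,\infty)$, and $d_0,d_1\ge0$.

{\rm(iii)} The error $\eta_k=\la_{opt}-\la_k$ is admissible.
\end{lemma}
\begin{proof}
(i) Let $p(t)=\prod_j(\theta_j-t)/(\theta_j+h)$ and $\tau=-p'(-h)>0$. The polynomial $1-p(t)^2(1+2\tau(t+h))$ has a double zero at $-h$. Let $P$ be its quotient by $(t+h)^2$.

(ii) For $h>0$, \eqref{match} gives $U_k(h)=\int t^2P\d\nu_k=\int t^2P\d\nu\le U(h)$. Letting $h\to0$ shows $d_0\ge0$. With $p$ taken for $h=0$, \eqref{match} gives $d_1=\int tp^2\d\nu\ge0$.

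(iii) Only $\eta_k\ge0$ needs proof. If $\la_k>\la_{opt}$, then $\la_k>0$, so $1=U_k(-\eta_k)<U_k(0)\le1$. This is impossible.
\end{proof}

\subsection{Some existing results}
In the easy case put $a=\alpha_n+\la_{opt}$, $\kappa=\|A_{opt}\|/a$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

\begin{theorem}\cite[Theorems 3.1, 4.1 and 4.2]{FW}
In the easy case with $\|\bm x_k\|=\D$,
\begin{align}
\sin\angle(\bm x_{opt},\bm x_k)&\le2\sqrt{\kappa(1+\epsilon_k^2/\D^2)}\,\rho^k,\label{fwx}\\
\la_{opt}-\la_k&\le2s_k\Big(1+\frac{2k\sqrt\kappa}{\|A_{opt}\|}\cdot\frac{\bm x_{opt}^TA_{opt}\bm x_{opt}}{\D^2}\Big)\rho^{2k}.\label{fwl}
\end{align}
Here $\epsilon_k$ is the distance from $\bm x_{opt}$ to $\mathcal K_k$, and $s_k=\D^2/(\|\bm g\|^2\bm e_1^TT^{-3}\bm e_1)\ge s$.
\end{theorem}

\begin{theorem}\cite[Theorem 1]{CD}
If $\alpha_n<0$ and $\bm u_n^T\bm g\ne0$, then
\begin{equation}\label{cd}
f(\bm x_k)-f(\bm x_{opt})\le\frac{(\alpha_1-\alpha_n)\D^2}{(k-1/2)^2}\Big(4+\frac18\ln^2\frac{4\|\bm g\|^2}{(\bm u_n^T\bm g)^2}\Big).
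\end{equation}
\end{theorem}

\section{Upper bounds in terms of the secular function}
If $\eta$ is admissible and $F$ is $\psi_k$ or $V_k$, then $F(-\eta)\ge0$. Concavity therefore gives
\begin{equation}\label{chord}
F(u)\ge\frac{u+\eta}{v+\eta}\,F(v)\qquad(-\eta\le u<v).
\end{equation}
The first lemma expresses the errors through $d_0$ and $d_1$, and the second bounds these two numbers.

\begin{lemma}\label{errors}
For every admissible $\eta$,
\begin{equation}\label{xerr}
\|\bm x_k(\la_{opt}-\eta)-\bm x_{opt}\|^2\le2\D^2d_0 .
\end{equation}
Moreover,
\begin{equation}\label{ferr}
f(\bm x_k)-f(\bm x_{opt})=\frac{\D^2}2\Big(d_1+\int_0^{\eta_k}V_k(-u)\d u\Big),
\end{equation}
and the integral lies between $\eta_kd_0/2$ and $\eta_kd_0$.
\end{lemma}
\begin{proof}
Let $q$ be the interpolation polynomial of $1/(t-\eta)$ at the points $\theta_j$. Then $\bm x=\bm x_k(\la_{opt}-\eta)$ equals $-q(A_{opt})\bm g$. The polynomial
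$$
p(t)=1-(t-\eta)q(t)=\prod_j\frac{\theta_j-t}{\theta_j-\eta}
$$
decreases on $(-\infty,\theta_1]$, and $-q(0)$ is its divided difference at $0$ and $\eta$. Hence $q(0)\ge0$. By \eqref{match},
$$
\frac{\bm x^T\bm x_{opt}}{\D^2}=\int tq\d\nu=\int\frac{t}{t-\eta}\d\nu_k+d_1q(0)\ge1-d_0 .
$$
As $\|\bm x\|\le\D$, this proves \eqref{xerr}.

The optimality conditions give
$$
f(\bm x_{opt})=-\frac{\D^2}2\Big(\int t\d\nu+\la_{opt}\Big),\qquad
f(\bm x_k)=-\frac{\D^2}2\Big(\int\frac{t^2}{t-\eta_k}\d\nu_k+\la_k\Big).
$$
Subtracting and using $t^2/(t-\eta_k)=t+\int_0^{\eta_k}t^2(t-u)^{-2}\d u$, we obtain \eqref{ferr}. The function $u\mapsto V_k(-u)$ is concave and decreasing. It equals $d_0$ at $0$ and is nonnegative at $\eta_k$, which gives the last claim.
\end{proof}

We use the Fej\'er kernel
$$
F_m(t)=\frac{L\big(1-\mathcal C_m(1-2t/L)\big)}{2m^2t}\in\mathcal P_{m-1}.
$$
For $t=L\sin^2\vartheta$ it equals $\big(\sin m\vartheta/(m\sin\vartheta)\big)^2$. All its zeros lie in $(0,L]$, and
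\begin{equation}\label{fejer}
F_m(0)=1,\quad F_m'(0)=-\frac{m^2-1}{3L},\quad0\le F_m(t)\le\min\Big\{1,\frac L{m^2t}\Big\}\ \text{ on }[0,L].
\end{equation}

\begin{lemma}\label{defects}
Let $h=L/k^2$. Then $d_0\le\frac{40}9\bar\psi(h)$ and $d_1\le\frac83h\,\bar\psi(h)$.
\end{lemma}
\begin{proof}
The polynomials $p_0=F_k^2\cdot(1-2F_k'(0)t)$ and $p_1=tF_k^2$ are nonnegative on $[0,L]$. They satisfy $p_0(0)=p_1'(0)=1$ and $p_0'(0)=p_1(0)=0$, so \eqref{match} gives $d_i\le\int p_i\d\nu$. By \eqref{fejer}, $p_0\le\frac53\min\{1,h/t\}$ and $p_1\le h\min\{1,h/t\}$. Now apply $N\le\frac83\bar\psi$.
\end{proof}

The multiplier needs a polynomial that is exponentially small away from the origin. For $0<r<L$ put
$$
\rho_r=\frac{\sqrt L-\sqrt r}{\sqrt L+\sqrt r}\le e^{-2\sqrt{r/L}},\qquad y_r(t)=\frac{L+r-2t}{L-r}.
$$
Recall that $\frac12\rho_r^{-j}\le\mathcal C_j(y_r(0))\le\rho_r^{-j}$.

\begin{lemma}\label{poly}
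Let $0<r<L$ and $\xi=k\sqrt{r/L}\ge4$. Put $\gamma=4\rho_r^{\,2k-4\sqrt{L/r}}$, so that $\gamma\le4e^{8-4\xi}$. There is $W\in\mathcal P_{2k-1}$, nonnegative on $[0,L]$ and with all zeros in $(0,L]$, such that
$$
W(0)=1,\qquad0\le-W'(0)\le\frac{2\xi+3}r,\qquad W(t)\le\gamma\Big(\frac rt\Big)^3\ \text{ on }[r,L].
$$
\end{lemma}
\begin{proof}
Let $m=\lceil\sqrt{L/r}\,\rceil$ and $j=2k-1-3(m-1)$. Then $j\ge2k-4\sqrt{L/r}>0$. Define
$$
W(t)=F_m(t)^3\,G(t),\qquad G(t)=\frac{1+\mathcal C_j(y_r(t))}{1+\mathcal C_j(y_r(0))}.
$$
The claims on the degree, the sign and the zeros follow at once. On $[r,L]$ we have $F_m\le r/t$ and $G\le4\rho_r^j\le\gamma$. Next, $-3F_m'(0)=(m^2-1)/L\le3/r$. Finally, $\mathcal C_j'(y)\le j\,\mathcal C_j(y)/\sqrt{y^2-1}$ for $y>1$, and $y_r(0)^2-1=4Lr/(L-r)^2$. Hence $0\le-G'(0)\le j/\sqrt{Lr}\le2\xi/r$.
\end{proof}

The next lemma is the key step. A large multiplier error keeps all the $\theta_j$ away from zero, and moment matching turns this into a statement about $\psi$.

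\begin{lemma}\label{plateau}
If $\eta$ is admissible and $\xi=k\sqrt{\eta/L}\ge4$, then
\begin{equation}\label{plat}
\psi(\eta)\le4\,\psi\big(\eta\,e^{5-2\xi}\big).
\end{equation}
\end{lemma}
\begin{proof}
Since $\eta<\theta_1\le L$, we may take $W$ from Lemma \ref{poly} with $r=\eta$. Put
$$
c=\eta e^{5-2\xi},\qquad\omega=-\frac{W'(-c)}{W(-c)},\qquad\beta=\frac{1+\omega c}{c^2}.
$$
The zeros of $W$ are positive, so $W(-c)\ge1$ and $0\le\omega\le-W'(0)$. Thus $\omega c\le(2\xi+3)e^{5-2\xi}\le11e^{-3}<0.6$, and
\begin{equation}\label{beta}
\beta\gamma\eta^2\le1.6\,e^{4\xi-10}\cdot4e^{8-4\xi}=6.4\,e^{-2}<1 .
\end{equation}
Define
$$
R(t)=\frac{W(t)}{W(-c)}\big(\beta(t+c)^2-\omega(t+c)-1\big),\qquad P(t)=\frac{1+R(t)}{(t+c)^2}.
$$
We have $R(-c)=-1$ and $R'(-c)=0$, so $P\in\mathcal P_{2k-1}$. The quadratic factor of $R$ has one zero at $t=0$ and the other below $-c$. Hence $R\ge0$ on $[0,L]$, and
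$$
P(t)\ge(t+c)^{-2}\qquad(0\le t\le L).
$$
On the other hand, \eqref{beta} gives
$$
P(t)\le t^{-2}+\beta W(t)\le t^{-2}\Big(1+\frac\eta t\Big)\le\Big(t-\frac\eta2\Big)^{-2}\qquad(\eta\le t\le L).
$$
The measure $\nu_k$ is supported in $[\eta,L]$. So by \eqref{match},
$$
U(c)\le\int t^2P\d\nu=\int t^2P\d\nu_k\le U_k(-\eta/2),
$$
that is, $\psi_k(-\eta/2)\le\psi(c)$. Lemma \ref{gauss}(ii) and \eqref{chord} now give
$$
\psi(\eta)\le\psi_k(\eta)\le4\psi_k(-\eta/2)\le4\psi(c).\qedhere
$$
\end{proof}

These lemmas combine into the main upper bounds.

\begin{theorem}\label{main}
Suppose that $\|\bm x_{opt}\|=\D$ and $L\ge\|A_{opt}\|$, and let $h_k$ be given by \eqref{hk}. Then for all $k\ge1$,
\begin{align}
0\le\la_{opt}-\la_k&\le h_k,\label{m1}\\
f(\bm x_k)-f(\bm x_{opt})&\le4\D^2h_k\,\bar\psi(L/k^2),\label{m2}\\
\|\bm x_k-\bm x_{opt}\|^2&\le9\D^2\,\bar\psi(L/k^2),\label{m3}\\
\|(A+\la_kI)\bm x_k+\bm g\|^2&\le8\D^2Lh_k\,\bar\psi(L/k^2).\label{m4}
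\end{align}
If $\eta_k=\la_{opt}-\la_k\ge L/k^2$, then also
\begin{equation}\label{two}
\tfrac18\,\eta_k\bar\psi(\eta_k)\le\frac{f(\bm x_k)-f(\bm x_{opt})}{\D^2}\le4\,\eta_k\bar\psi(\eta_k).
\end{equation}
\end{theorem}
\begin{proof}
Let $\eta$ be admissible, so that $\eta<L$. If $\eta\le16L/k^2$, then $\eta\le h_k$ by \eqref{hklow}. Otherwise Lemma \ref{plateau} shows that $\eta$ belongs to the set in \eqref{hk}. Taking $\eta=\eta_k$ proves \eqref{m1}. The bound \eqref{m3} follows from \eqref{xerr} and Lemma \ref{defects}.

By \eqref{ferr} and Lemma \ref{defects},
$$
f(\bm x_k)-f(\bm x_{opt})\le\frac{\D^2}2(d_1+\eta_kd_0)\le\frac{32}9\D^2\max\Big\{\eta_k,\frac L{k^2}\Big\}\bar\psi(L/k^2).
$$
This gives \eqref{m2} and the right half of \eqref{two}. For the left half, \eqref{chord} gives $\psi_k(0)\ge\frac12\psi_k(\eta_k)\ge\frac12\psi(\eta_k)$. Therefore
$$
d_0\ge1-\big(1+\tfrac12\psi(\eta_k)\big)^{-2}\ge\tfrac59\bar\psi(\eta_k),
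$$
while Lemma \ref{errors} bounds the objective error from below by $\D^2\eta_kd_0/4$.

For \eqref{m4} we argue as in \cite{FW}. The residual $\bm r_k=(A+\la_kI)\bm x_k+\bm g$ is orthogonal to $\bm x_k$, and $A_{opt}(\bm x_k-\bm x_{opt})=\bm r_k+\eta_k\bm x_k$. By \eqref{growth},
$$
\|\bm r_k\|^2\le\|A_{opt}(\bm x_k-\bm x_{opt})\|^2\le2L\big(f(\bm x_k)-f(\bm x_{opt})\big).\qedhere
$$
\end{proof}

\begin{remark}
If $\la_{opt}-\la_k=\xi^2L/k^2$ with $\xi\ge4$, then by \eqref{plat} the secular function changes by a factor at most $4$ while its argument changes by the factor $e^{2\xi-5}$. Such a plateau is a quantitative form of the nearly hard case. When $\bm x_{opt}\notin\mathcal R(A_{opt})$, the plateau reaches zero, since $\psi(0+)>0$. The bounds then do not tend to zero, and neither does $\|\bm x_k-\bm x_{opt}\|$.
\end{remark}

\begin{corollary}\label{power}
Suppose in addition that $\psi(uh)\le Ku^\alpha\psi(h)$ for all $0<u\le1$ and $0<h\le L$, where $K\ge1$ and $\alpha>0$. Then
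$$
\la_{opt}-\la_k\le h_k\le\frac L{4k^2}\Big(7+\frac{\ln(4K)}\alpha\Big)^2 .
$$
\end{corollary}
\begin{proof}
Let $\xi=k\sqrt{h_k/L}$. If $2\xi>7$, then \eqref{hk} and the hypothesis give $1\le4Ke^{\alpha(7-2\xi)}$. In either case $2\xi\le7+\ln(4K)/\alpha$.
\end{proof}

\section{The role of $s(\la_{opt})$}
By Lemma \ref{basic}, the number
$$
\chi=\frac{\|\bm g\|}{\D s}=\frac{\psi'(0+)}{\psi'(\infty)}\in[1,L/s]
$$
measures how far the secular function is from being linear.

\begin{theorem}\label{sthm}
Suppose that $\|\bm x_{opt}\|=\D$, $L\ge\|A_{opt}\|$ and $\bm x_{opt}\in\mathcal R(A_{opt})$. Then for all $k\ge1$,
\begin{align}
\la_{opt}-\la_k&\le\frac{L\,(9+\ln\chi)^2}{4k^2},\label{s1}\\
f(\bm x_k)-f(\bm x_{opt})&\le\frac{L\D^2}{k^2}\min\Big\{(9+\ln\chi)^2,\ \frac{144L}{sk^2}\Big\},\label{s2}\\
\|\bm x_k-\bm x_{opt}\|&\le\frac{3\D}k\sqrt{\frac Ls}.\label{s3}
\end{align}
\end{theorem}
\begin{proof}
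Lemma \ref{basic} gives $\psi(uh)\le uh/s\le\chi u\psi(h)$. So Corollary \ref{power} applies with $K=\chi$ and $\alpha=1$. It yields \eqref{s1} and, with \eqref{m2}, the first bound in \eqref{s2}. The bound \eqref{s3} follows from \eqref{m3}.

Write $h_k=\xi^2L/k^2$. Then $\psi(L/k^2)\le L/(sk^2)$, and also $\psi(L/k^2)\le\psi(h_k)\le4h_ke^{7-2\xi}/s$. Hence
$$
h_k\bar\psi(L/k^2)\le\frac{L^2}{sk^4}\min\{\xi^2,\,4\xi^4e^{7-2\xi}\}\le\frac{36L^2}{sk^4},
$$
where we use the first entry for $\xi\le6$ and the second for $\xi\ge6$. With \eqref{m2}, this completes \eqref{s2}.
\end{proof}

\begin{remark}
First, if $\bm u_n^T\bm g\ne0$, then $s\ge a\ge|\bm u_n^T\bm g|/\D$, so $\chi\le\|\bm g\|/|\bm u_n^T\bm g|$. Also $\|A_{opt}\|\le2(\alpha_1-\alpha_n)$ when $\kappa\ge2$. For such $\kappa$, \eqref{s2} contains \eqref{cd} up to an absolute constant. It improves the rate from $k^{-2}$ to $k^{-4}$ once $k^2$ exceeds $L/s$, and it needs no lower bound on $|\bm u_n^T\bm g|$.

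Second, $L/s$ can be far smaller than $\kappa$. The first problem in \cite[Example 2]{FW} has $L=3000$, $s\approx2109$ and $\kappa=3\times10^5$. There \eqref{s3} reads $\|\bm x_k-\bm x_{opt}\|\le3.6\,\D/k$, while the right-hand side of \eqref{fwx} exceeds $1$ for all $k\le1900$.
\end{remark}

When $k$ is much larger than $\sqrt\kappa$, linear bounds take over. The same lemmas show how $s$ enters them.

\begin{theorem}\label{linear}
Suppose that $\|\bm x_{opt}\|=\D$, that \eqref{trs} is in the easy case with $\kappa>1$, and that $k\ge4\sqrt\kappa$. Put $\gamma=4\rho^{2k-4\sqrt\kappa}$. Then
$$
\la_{opt}-\la_k\le\frac{8ak}{\sqrt\kappa}\gamma,\quad
f(\bm x_k)-f(\bm x_{opt})\le\frac{a^2\D^2}s\gamma,\quad
\|\bm x_k-\bm x_{opt}\|^2\le\frac{2a\D^2}s\gamma .
$$
\end{theorem}
\begin{proof}
Take $W$ from Lemma \ref{poly} with $L=\|A_{opt}\|$ and $r=a$, so that $\xi=k/\sqrt\kappa$. The measure $\nu$ is supported in $[a,L]$, and $N(a)=a/s$. Applying \eqref{match} to $W\cdot(1-W'(0)t)$ and to $tW$ gives
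$$
d_0\le(2\xi+4)\gamma a/s\le3\xi\gamma a/s,\qquad d_1\le\gamma a^2/s .
$$
By \eqref{chord} and Lemmas \ref{basic} and \ref{gauss},
$$
d_0\ge\frac{\eta_k}{\eta_k+a}V_k(a)\ge\frac{\eta_k}{\eta_k+a}\cdot\frac{3a}{4s}.
$$
Thus $s$ cancels, and $\eta_k/(\eta_k+a)\le4\xi\gamma$. Since $4\xi\gamma\le\xi^2\gamma\le64e^{-8}<1/24$, we get $\eta_k\le8\xi\gamma a$ and $\eta_kd_0\le\gamma a^2/s$. The other two bounds follow from \eqref{ferr} and \eqref{growth}.
\end{proof}

\begin{remark}
For $\kappa\ge2$, the number $\gamma$ is at most an absolute multiple of $\rho^{2k}$. Since $\bm x_{opt}^TA_{opt}\bm x_{opt}/\D^2\ge s$, the factor before $\rho^{2k}$ in \eqref{fwl} is at least $(s/a)^2\cdot4ak/\sqrt\kappa$. So for $\kappa\ge2$ and $k\ge4\sqrt\kappa$, all of its growth with $s$ can be removed. This concerns guarantees only. Within a particular family of problems the error may still increase with $s$, as observed in \cite[Example 2]{FW}.
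\end{remark}

\section{Lower bounds}
In this section we hide part of the solution from the first $k$ Lanczos steps. Fix $k\ge1$ and $0<b<r<L$. Let $\pi_0$ and $\pi_2$ be finitely supported nonnegative measures on $[0,b]$ and $[r,L]$, respectively, with $\pi_0((0,b])>0$.

Let $r=\tau_0<\dots<\tau_{2k}=L$ be the points with $\mathcal C_{2k}(y_r(\tau_j))=(-1)^j$, and let $\ell_j\in\mathcal P_{2k}$ be their Lagrange basis. Put
$$
c_j=\int t^2\ell_j\d\pi_0,\qquad\pi_1=\sum_j\frac{|c_j|}{\tau_j^2}\,\delta_{\tau_j},\qquad M=\sum_j|c_j| .
$$
For $t<r$ the sign of $\ell_j(t)$ is $(-1)^j$. Hence every $c_j$ is nonzero, and $\sum_j|\ell_j(t)|=\mathcal C_{2k}(y_r(t))$ for such $t$. It follows that
\begin{equation}\label{M}
M\le\rho_r^{-2k}\int t^2\d\pi_0,\qquad\int t^2p\d\pi_0=\sum_jc_jp(\tau_j)\quad(p\in\mathcal P_{2k}).
\end{equation}

Let $Z$ be the mass of $\pi=\pi_0+\pi_1+\pi_2$. Give each atom of $\pi_0$, $\pi_1$ and $\pi_2$ its own coordinate, with position $t_i$ and mass $w_i$. Vectors then split into three blocks $\bm x^{(0)},\bm x^{(1)},\bm x^{(2)}$. Define
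\begin{equation}\label{hat}
\widehat A={\rm diag}(t_i)-LI,\qquad(\widehat{\bm x}_{opt})_i=\D\sqrt{w_i/Z},\qquad\widehat{\bm g}=-(\widehat A+LI)\widehat{\bm x}_{opt}.
\end{equation}
By \eqref{kkt}, $\widehat{\bm x}_{opt}$ solves this TRS with $\widehat\la_{opt}=L$, and $\widehat\nu=\pi/Z$. Hats refer to this problem throughout. Its Lanczos process runs for more than $k$ steps, because $\pi_1$ has $2k+1$ atoms.

\begin{lemma}\label{hide}
{\rm(i)} Every $\bm x\in\widehat{\mathcal K}_k$ satisfies $\|\bm x^{(0)}\|\le\|\bm x^{(1)}\|$.

{\rm(ii)} Let $0<z<r$, and suppose that
$$
E=\pi_0([0,b])-\frac{2M}{(r-z)^2}-\int\Big(\frac{t^2}{(t-z)^2}-1\Big)\d\pi_2\ge0 .
$$
Then $\widehat\la_{opt}-\widehat\la_k\ge z$ and $\widehat f(\widehat{\bm x}_k)-\widehat f(\widehat{\bm x}_{opt})\ge\D^2zE/(2Z)$. Moreover, there is a twin TRS with the same $\D$, $\|\bm g\|$ and $T_k$ whose multiplier is at most $L-z$.
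\end{lemma}
\begin{proof}
(i) Write $\bm x=q(\widehat A+LI)\widehat{\bm g}$ and apply \eqref{M} to $p=q^2$.

(ii) The measure $\widetilde\pi=\sum_j(|c_j|+c_j)\tau_j^{-2}\delta_{\tau_j}+\pi_2$ is nonnegative and supported in $[r,L]$. By \eqref{M}, the measures $t^2\d\pi$ and $t^2\d\widetilde\pi$ have the same moments up to order $2k$. Define the twin by a diagonal matrix with entries $t-L$ and a vector with squared entries $\D^2t^2\widetilde\pi(\{t\})/Z$, where $t$ runs over the atoms of $\widetilde\pi$. It has the same $\|\bm g\|$ and $T_k$ as \eqref{hat}. In particular, $\widehat\theta_1\ge r$.

Take $P$ from Lemma \ref{gauss}(i) with $h=-z$. Then
$$
Z\,\widehat U_k(-z)=\int t^2P\d\pi=\int t^2P\d\widetilde\pi\le\int\frac{t^2}{(t-z)^2}\d\widetilde\pi\le Z-E .
$$
So at $\la=L-z>0$, both the projected problem and the twin have a positive definite shifted matrix and a step of norm at most $\D$. A larger multiplier would give an interior step and violate complementarity. Hence both multipliers are at most $L-z$. Finally, $\widehat V_k(-u)\ge E/Z$ for $0\le u\le z$, and \eqref{ferr} gives the bound on the objective.
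\end{proof}

Below we use the elementary inequality
\begin{equation}\label{elem}
(1-u)^{-2}-1\le\tfrac52u\qquad(0\le u\le\tfrac18).
\end{equation}

\begin{theorem}\label{lower}
There is an absolute constant $C$ with the following property. Let $\psi$ be the secular function of any TRS with $\|\bm x_{opt}\|=\D$ and $\|A_{opt}\|\le L$. Let $k\ge1$, and define $h_k$ by \eqref{hk}. Then there is a nonconvex TRS with $\|\widehat{\bm x}_{opt}\|=\D$, $\|\widehat A_{opt}\|\le L$ and
\begin{equation}\label{equiv}
\psi(h)/C\le\widehat\psi(h)\le C\psi(h)\qquad(h>0),
\end{equation}
such that
\begin{align}
\widehat\la_{opt}-\widehat\la_k&\ge h_k/32,\label{l1}\\
\widehat f(\widehat{\bm x}_k)-\widehat f(\widehat{\bm x}_{opt})&\ge2^{-12}\D^2h_k\,\bar\psi(L/k^2),\label{l2}\\
\|\bm x-\widehat{\bm x}_{opt}\|^2&\ge10^{-2}\D^2\,\bar\psi(L/k^2)\qquad(\bm x\in\widehat{\mathcal K}_k).\label{l3}
\end{align}
The last bound holds for every global solution $\widehat{\bm x}_{opt}$.
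\end{theorem}
\begin{proof}
First we choose the measures. Put
$$
\xi=k\sqrt{h_k/L},\quad r=\frac{h_k}4,\quad b=\frac r8e^{-2\xi},\quad m=\int_{(b,L]}\min\Big\{1,\frac rt\Big\}\d\nu .
$$
Let $\pi_0=\nu|_{[0,b]}+m\delta_b$, and let $\pi_2$ be the image of $\nu|_{(b,L]}$ under $t\mapsto\max\{t,r\}$. Since $\bm g\ne\bm0$, we have $\pi_0((0,b])>0$. The mass of $\pi_0$ is $w=N(r)$, and $\int(r/t)\d\pi_2=m\le w\le1$. By Lemma \ref{basic} and \eqref{hklow},
\begin{equation}\label{w}
\tfrac43V(r)\ge w\ge\tfrac14N(h_k)\ge\tfrac3{32}\bar\psi(L/k^2).
\end{equation}

Since $\min\{t,b\}^2\le4b^2t^2/(t+b)^2$, we have $m\le4U(b)$ and $\int t^2\d\pi_0\le b^2\min\{w,4U(b)\}$. As $\sqrt{r/L}\le\frac12$, we also have $\rho_r^{-2k}\le e^{8k\sqrt{r/L}}=e^{4\xi}$. So \eqref{M} gives
\begin{equation}\label{Mb}
M/r^2\le\tfrac1{64}\min\{w,4U(b)\}.
\end{equation}
In particular, $\pi_1$ has mass at most $w/64$, and $Z\le1+m+w/64\le3$.

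Second, we prove the three lower bounds for the problem \eqref{hat}. Take $z=r/8=h_k/32$. By \eqref{elem} and \eqref{Mb},
$$
E\ge w-\tfrac2{49}w-\tfrac5{16}w\ge\tfrac12w .
$$
Lemma \ref{hide}(ii) gives \eqref{l1} and an objective error of at least $\D^2zw/12$. With \eqref{w}, this is \eqref{l2}.

Global solutions differ only in the coordinates with $t_i=0$, and all have norm $\D$. So each of them satisfies $\|\widehat{\bm x}_{opt}^{(0)}\|^2=\D^2w/Z$ and $\|\widehat{\bm x}_{opt}^{(1)}\|\le\frac18\|\widehat{\bm x}_{opt}^{(0)}\|$. For $\bm x\in\widehat{\mathcal K}_k$, Lemma \ref{hide}(i) gives
$$
\sqrt2\,\|\bm x-\widehat{\bm x}_{opt}\|\ge\big(\|\widehat{\bm x}_{opt}^{(0)}\|-\|\bm x^{(0)}\|\big)+\big(\|\bm x^{(1)}\|-\|\widehat{\bm x}_{opt}^{(1)}\|\big)\ge\tfrac78\D\sqrt{w/3}.
$$
With \eqref{w}, this is \eqref{l3}.

Finally we prove \eqref{equiv}, which is where the plateau is used. We have $b=h_ke^{7-2\xi}/(32e^7)$. So \eqref{hk} and Lemma \ref{basic}(i) give $\psi(r)\le\psi(h_k)\le K\psi(b)$, with $K=128e^7$. Since $V/U=\psi(\psi+2)$, it follows that $V(r)/U(r)\le K^2V(b)/U(b)$. As $V$ increases and $U$ decreases,
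$$
V(r)\le K^2V(b),\qquad U(b)\le K^2U(r).
$$
Both $m$ and $M/r^2$ are at most $4\min\{V(r),U(b)\}$. Therefore
\begin{equation}\label{small}
\max\{m,M/r^2\}\le4K^2\min\{U(v),V(v)\}\qquad(v=b,r).
\end{equation}

For a measure $\zeta$ and fixed $h>0$, write
$$
U[\zeta]=\int\frac{t^2}{(t+h)^2}\d\zeta,\qquad V[\zeta]=\int\Big(1-\frac{t^2}{(t+h)^2}\Big)\d\zeta .
$$
For every $v>0$,
\begin{equation}\label{atom}
U(v)\,U[\delta_v]\le U(h),\qquad V(v)\,V[\delta_v]\le2V(h).
\end{equation}
The first inequality follows from $v(t+h)\le(t+v)(v+h)$. The second follows from \eqref{kernel} and $V(h)\ge V(v)\min\{1,h/v\}$.

The measure $\pi_0+\pi_2$ dominates $\nu$ outside $(b,r)$. In place of the mass $\nu((b,r))\le m$, it has at least that much additional mass at each of $b$ and $r$. The integrand of $U[\cdot]$ increases in $t$ and that of $V[\cdot]$ decreases. Hence $U[\pi]\ge U(h)$ and $V[\pi]\ge V(h)$.

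Conversely, $\pi_0+\pi_2\le\nu+m\delta_b+m\delta_r$, and
$$
U[\pi_1]\le(M/r^2)\,U[\delta_r],\qquad V[\pi_1]\le(M/r^2)\,V[\delta_r].
$$
By \eqref{small} and \eqref{atom}, $U[\pi]\le CU(h)$ and $V[\pi]\le CV(h)$ with $C=1+24K^2$. Thus $V[\pi]/U[\pi]$ is within a factor $C$ of $V(h)/U(h)$. The map $y\mapsto\sqrt{1+y}-1$ sends these ratios to $\widehat\psi(h)$ and $\psi(h)$. It is increasing and concave and vanishes at zero, so \eqref{equiv} follows.
\end{proof}

\begin{corollary}\label{oracle}
Consider a deterministic algorithm that is given $\bm g$ and $\D$, computes at most $k-1$ products with the matrix, and returns a feasible $\bm x$ and a number $\la$. The problem of Theorem \ref{lower} can be padded with zeros and rotated so that $\bm x$ obeys the lower bounds \eqref{l2} and \eqref{l3}. If the algorithm guarantees $\la\le\la_{opt}$ on all inputs, as GLTR does, then $\la$ also obeys \eqref{l1}.
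\end{corollary}
\begin{proof}
Pad the problem and its twin with at least $k$ zero rows and columns, to a common size. This changes neither multiplier, nor $\widehat\psi$. Give the algorithm the vector $\|\widehat{\bm g}\|\bm q_1$, where $\bm q_1$ is any unit vector.

We build orthonormal vectors $\bm q_1,\bm z_1,\bm q_2,\bm z_2,\dots$ as the queries arrive. At the $j$-th query, choose $\bm z_j$ so that the query lies in the span of $\bm q_1,\bm z_1,\dots,\bm q_j,\bm z_j$, and then choose $\bm q_{j+1}$. Answer as if the $\bm z_i$ were null vectors and the $\bm q_i$ obeyed the Lanczos recurrence of $\widehat T_k$. At the end, extend the list to $\bm q_1,\bm z_1,\dots,\bm q_k,\bm z_k$ so that its span contains $\bm x$.

Rotate each padded problem so that its first $k$ Lanczos vectors become the $\bm q_i$ and $k$ padding directions become the $\bm z_i$. Both problems are then consistent with all the answers. In the first one, let $\bm x'$ be the projection of $\bm x$ onto $\widehat{\mathcal K}_k$. It is feasible, has the same objective value as $\bm x$, and is at least as close to $\widehat{\bm x}_{opt}$. So \eqref{l2} and \eqref{l3} pass to $\bm x$. The guarantee, applied to the twin, gives $\la\le L-h_k/32$.
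\end{proof}

\begin{remark}
First, fix $s_0\le L/C$ and $k^2\ge L/s_0$, and apply Theorem \ref{lower} with $\nu=\delta_{Cs_0}$. Then $\psi(h)=h/(Cs_0)$, and the resulting problem has $s\ge s_0$. Its objective and solution errors are at least absolute multiples of $\D^2L^2/(s_0k^4)$ and $\D\sqrt{L/s_0}/k$. So the corresponding bounds in \eqref{s2} and \eqref{s3} are sharp in both $k$ and $s$.

Second, the problem in Theorem \ref{lower} depends on $k$, and the slack $C$ matters. For an extremely slowly varying $\psi$, a change within a constant factor can alter $h_k$ by more than a constant factor. The theorem says that no bound valid for all problems satisfying \eqref{equiv} can improve on \eqref{m1}--\eqref{m3} by more than a constant.
\end{remark}

For the multiplier, the construction also gives the leading constant.

\begin{theorem}\label{quarter}
Let $\Lambda_k(\Gamma)$ be the supremum of $\la_{opt}-\la_k$ over all easy-case problems, of any dimension, with $\|\bm x_{opt}\|=\D$, $\|A_{opt}\|\le L$ and $s(\la_{opt})\ge L/\Gamma$. If $\Gamma\to\infty$ and $k/\ln\Gamma\to\infty$, then
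$$
\Lambda_k(\Gamma)=(1+o(1))\,\frac{L\ln^2\Gamma}{4k^2}.
$$
\end{theorem}
\begin{proof}
The upper bound is \eqref{s1}, since $\chi\le\Gamma$. For the lower bound, let $\varepsilon=1/\ln\Gamma$ and define $r$ by $\rho_r^{-k}=\varepsilon\Gamma/7$. Then
$$
r=L\tanh^2\frac{\ln(\varepsilon\Gamma/7)}{2k}=(1+o(1))\frac{L\ln^2\Gamma}{4k^2}.
$$
We may assume that $\varepsilon<\frac12$, $\varepsilon\Gamma>7$ and $r\le L/8$. In \eqref{hat} take
$$
b=\varepsilon r\rho_r^k,\qquad w=5r/L,\qquad\pi_0=w\delta_b,\qquad\pi_2=\delta_L .
$$
By \eqref{M}, $M\le\varepsilon^2r^2w$. For $z=(1-2\varepsilon)r$, \eqref{elem} gives $E\ge w-w/2-5r/(2L)=0$. Hence $\widehat\la_{opt}-\widehat\la_k\ge(1-2\varepsilon)r$. The problem is in the easy case, and since $Z\ge1$,
$$
\frac L{\widehat s}\le L\Big(\frac wb+\frac M{r^3}+\frac1L\Big)\le\frac57\Gamma+5\varepsilon^2+1\le\Gamma .\qedhere
$$
\end{proof}

\section{Bounds for the cubic regularization problem}
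Let $\sg>0$ and $f_\sg(\bm x)=f(\bm x)+\frac\sg3\|\bm x\|^3$. Let $\bm x^\sg_{opt}$ and $\bm x_k^\sg$ minimize $f_\sg$ over $\mathbb R^n$ and over $\mathcal K_k$, and put $\mu_{opt}=\sg\|\bm x^\sg_{opt}\|$ and $\mu_k=\sg\|\bm x_k^\sg\|$. Linear bounds on $\mu_{opt}-\mu_k$ or $\mu_{opt}^3-\mu_k^3$ in the easy case are given in \cite{FW,JLSZ}.

By \cite[Theorem 3.1]{ARC}, $(A+\mu_{opt}I)\bm x^\sg_{opt}=-\bm g$ and $A+\mu_{opt}I\succeq O$. So $\bm x_{opt}^\sg$ solves \eqref{trs} with $\D=\|\bm x^\sg_{opt}\|$ and $\la_{opt}=\mu_{opt}$. We define $L$, $\psi$, $h_k$ and $s$ from this TRS.

\begin{theorem}
For all $k\ge1$,
\begin{gather*}
0\le\mu_{opt}-\mu_k\le h_k,\qquad f_\sg(\bm x_k^\sg)-f_\sg(\bm x^\sg_{opt})\le4\D^2h_k\,\bar\psi(L/k^2),\\
\|\bm x_k^\sg-\bm x^\sg_{opt}\|^2\le9\D^2\,\bar\psi(L/k^2).
\end{gather*}
If $\bm x^\sg_{opt}\in\mathcal R(A+\mu_{opt}I)$, the three errors also obey the bounds \eqref{s1}--\eqref{s3}.
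\end{theorem}
\begin{proof}
The optimality conditions of the projected problem show that $T_k+\mu_kI$ is semidefinite and has $\bm e_1$ in its range. No eigenvector of $T_k$ is orthogonal to $\bm e_1$. Hence $T_k+\mu_kI\succ O$ and $\bm x_k^\sg=\bm x_k(\mu_k)$.

If $\mu_k>\mu_{opt}$, then Lemma \ref{gauss}(ii) gives $\|\bm x_k^\sg\|\le\D$, that is, $\mu_k\le\mu_{opt}$. So $\mu_k\le\mu_{opt}$ and $\|\bm x_k^\sg\|\le\D$, and $\eta=\mu_{opt}-\mu_k$ is admissible. The proofs of \eqref{m1} and \eqref{m3} used nothing else.

For the objective we follow \cite{CD}. The GLTR iterate has $\|\bm x_k\|\le\D$, so
$$
f_\sg(\bm x^\sg_k)-f_\sg(\bm x^\sg_{opt})\le f_\sg(\bm x_k)-f_\sg(\bm x^\sg_{opt})\le f(\bm x_k)-f(\bm x^\sg_{opt}),
$$
and \eqref{m2} applies. The last claim follows as in Theorem \ref{sthm}.
\end{proof}

\section{Conclusion}
For a TRS with a boundary solution, the secular function bounds the errors of the GLTR method at every step, with no condition number. The multiplier converges like $L/k^2$ except on plateaus of this function. The bounds on the multiplier, the objective and the solution are attained in the sense of Theorem \ref{lower}. The factor $s(\la_{opt})$ of Feng and Wu is the reciprocal slope at the root, and $L/s(\la_{opt})$ takes the place of $\kappa$ in the sublinear phase.

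Two questions remain. We have not shown that the residual bound \eqref{m4} is sharp. Also, Corollary \ref{oracle} covers only deterministic algorithms. Randomized lower bounds are known for eigenvector problems \cite{SER}, and it would be interesting to obtain them for a prescribed secular function.

\end{document}
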